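\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\jump}[1]{\llbracket #1\rrbracket}

\title{$H^2$ Theory Beyond the Cordes Condition for Hamilton--Jacobi--Bellman Equations with Finitely Many Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

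\begin{abstract}
The $H^2$ finite element methods for Hamilton--Jacobi--Bellman (HJB) equations, and their Poisson-based preconditioners, rest on the Cordes condition. To cover all diffusion matrices with eigenvalues in $[1-\rho,1+\rho]$ in dimension $d$, it needs $\rho\lesssim d^{-1/2}$. We show that the threshold for $H^2$ stability with $N$ controls is of order $\min\{d,\log N\}^{-1/2}$, and equals $(1+o(1))/\sqrt{2\log N}$ when $N\to\infty$ and $d/\log N\to\infty$. Below a dimension-independent bound with the same asymptotics, the Dirichlet problem with continuous diffusion matrices is well posed in $H^2$ on smooth bounded domains. In three dimensions, we prove that three constant matrices are $H^2$-stable exactly when they satisfy the Cordes condition after a linear change of variables. This fails for four matrices: we give an explicit stable family that violates the condition in all linear coordinates. For this family, on convex polyhedra, the penalty-free $C^0$ scheme remains uniformly coercive, so that the GMRES preconditioning theory of Gao and Wu still applies.
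\end{abstract}

\section{Introduction}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded domain, and let $V=H^2(\Omega)\cap H^1_0(\Omega)$. We study the Hamilton--Jacobi--Bellman (HJB) equation with $N$ controls,
\begin{equation}\label{eq:HJB}
\HH[u]:=\max_{1\le\alpha\le N}(L^\alpha u-f^\alpha)=0\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
where
$$
L^\alpha v:=A^\alpha:D^2v+b^\alpha\cdot\nabla v-c^\alpha v .
$$
The matrices $A^\alpha$ are symmetric positive definite (SPD), $b^\alpha$ and $c^\alpha\ge0$ are bounded, and $f^\alpha\in L^2(\Omega)$. A linearisation of \eqref{eq:HJB} selects a control at each point. Its coefficients are therefore merely measurable, even when the $A^\alpha$ are constant. Discretizations in the $H^2$ norm need the following property.

\begin{definition}[$H^2$ stability]
A finite set $\cA$ of SPD matrices is \emph{$H^2$-stable} if there is a constant $C$ such that
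\begin{equation}\label{eq:stable}
\|D^2\varphi\|_{L^2}\le C\,\Big\|\min_{A\in\cA}|A:D^2\varphi|\Big\|_{L^2}\qquad\forall\varphi\in C_c^\infty(\R^d).
\end{equation}
\end{definition}

The classical sufficient condition is due to Cordes \cite{Cordes} and Talenti \cite{Talenti}; see also \cite{MPS}.

\begin{definition}[Cordes condition]
The set $\cA$ satisfies the \emph{Cordes condition} if
\begin{equation}\label{eq:cordes}
(d-1)|A|^2<(\tr A)^2\qquad\forall A\in\cA,
\end{equation}
where $|\cdot|$ is the Frobenius norm. It satisfies the condition \emph{in some coordinates} if $\{SAS^T:A\in\cA\}$ satisfies it for some invertible $S$.
\end{definition}

Smears and S\"uli \cite{SS} based high-order methods for HJB equations on a version of \eqref{eq:cordes} with lower order terms. That version implies \eqref{eq:cordes} for the leading coefficients. It is also the hypothesis of the $C^0$ interior penalty methods \cite{NW,BK} and of the penalty-free $C^0$ method of Wu \cite{Wu}. For the latter, Gao and Wu \cite{GW} constructed auxiliary space preconditioners from Poisson solvers. Their GMRES bound does not depend on the mesh size or on the zeroth order parameter $\lambda$. It does degenerate when \eqref{eq:cordes} approaches equality. One is led to ask whether stability, and with it Poisson preconditioning, really ends there.

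Talenti's radial example \cite{Talenti} shows that the constant $d-1$ cannot be lowered when $d\ge3$. Far outside the Cordes range, even $W^{1,1}$ estimates fail \cite{LST}. Such examples do not say which prescribed finite sets are stable. The $W^{2,p}$ theory of Bellman equations for $p>d$ \cite{Krylov} does not answer the question either, since it bounds solutions but not their differences in $H^2$. Recent $W^{2,p}$ stability results again assume a Cordes condition \cite{ST}.

We show that the answer is governed by the number of controls.
\begin{enumerate}
\item \emph{A sharp dimension-independent threshold.} Any $N$ matrices with eigenvalues in $[1-\rho,1+\rho]$ are $H^2$-stable if $\rho<1/\kappa_N$, where $\kappa_N=(1+o(1))\sqrt{2\log N}$ is explicit and independent of $d$. The constant $\sqrt2$ is optimal when $N\to\infty$ and $d/\log N\to\infty$ (Theorem~\ref{thm:threshold}). If $\rho<1/\kappa_{2N}$, the $A^\alpha$ are continuous and $\Omega$ is smooth, then \eqref{eq:HJB} is well posed in $V$ (Theorem~\ref{thm:wellposed}). These results improve on the Cordes condition only in high dimensions, but there the gain is unbounded.
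\item \emph{A converse of the Cordes--Talenti theorem.} For $d=3$, a set of at most three matrices is $H^2$-stable if and only if it satisfies the Cordes condition in some coordinates (Theorem~\ref{thm:three}).
\item \emph{Failure of the converse for four controls.} For $d=3$, we exhibit four matrices that are $H^2$-stable and violate the Cordes condition in all coordinates (Theorem~\ref{thm:four}). On convex polyhedra, the corresponding $C^0$ scheme is uniformly coercive and admits uniform preconditioning (Theorem~\ref{thm:fem}). The margin beyond the Cordes threshold is obtained by compactness and is not explicit.
\end{enumerate}

The first result rests on a maximal version of the Miranda--Talenti estimate. Its proof combines the martingale representation of Ba\~nuelos and M\'endez-Hern\'andez \cite{BM} with Burkholder's good-$\lambda$ method \cite{Burk}. The closest earlier inequality is the $\sqrt{\log N}$ bound of Grafakos, Honz\'ik and Seeger \cite{GHS} for general Mikhlin--H\"ormander multipliers, whose constant depends on the dimension. Our instability arguments are dual forms of the staircase laminates of \cite{Faraco,CFM}. Laminates that count negative entries, as ours does in Lemma~\ref{lem:cube}, also appear in \cite[Section 11]{CTW}.

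The third result cannot be obtained from a quadratic integral identity (Remark~\ref{rmk:quadratic}). We use a non-quadratic integrand, built by a penalization in the manner of \v{S}ver\'ak \cite{Sverak}. We also prove a semicontinuity lemma for four linearly dependent directions. For independent directions such results are due to M\"uller \cite{Muller} and Lee, M\"uller and M\"uller \cite{LMM}.

Section~\ref{sec:pre} collects preliminaries. Sections~\ref{sec:N}, \ref{sec:three} and \ref{sec:four} treat $N$, three and four controls, respectively. The rigidity estimate used in Section~\ref{sec:four} is proved in Section~\ref{sec:analysis}.

We write $\|\cdot\|$ for the $L^2$ norm and $|\cdot|_{\rm op}$ for the spectral norm. The notation $X\lesssim Y$ means $X\le CY$, where $C$ is independent of the functions involved, the mesh size and $\lambda$. Logarithms are natural unless a base is shown.

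\section{Preliminaries}\label{sec:pre}

\subsection{$H^2$ stability}
Stability is invariant under $A\mapsto SAS^T$. Condition \eqref{eq:cordes} defines a convex cone of SPD matrices, and it is equivalent to
\begin{equation}\label{eq:near}
|\gamma A-I|<1,\qquad \gamma=\tr A/|A|^2 .
\end{equation}
Since $\|D^2\varphi\|=\|\Delta\varphi\|$, a set that satisfies it in some coordinates is $H^2$-stable. On convex domains we have the Miranda--Talenti estimate $\|D^2v\|\le\|\Delta v\|$ for $v\in V$ \cite{MPS}. For $\lambda\ge0$ we put $L_\lambda=\Delta-\lambda$, so that
\begin{equation}\label{eq:Llambda}
\|L_\lambda v\|^2=\|\Delta v\|^2+2\lambda\|\nabla v\|^2+\lambda^2\|v\|^2\qquad\forall v\in V.
\end{equation}

\begin{lemma}[consequence of instability]\label{lem:unstable}
Suppose that $\cA=\{A^\alpha\}$ is not $H^2$-stable, and let $b^\alpha=0$, $c^\alpha=0$. On any $\Omega$ there are a measurable $A:\Omega\to\cA$, bounded $f^\alpha$, and $\varphi_n\in C_c^\infty(\Omega)$ with shrinking supports, such that
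$$
\HH[0]=0,\qquad \HH[\varphi_n]=A:D^2\varphi_n,\qquad \|A:D^2\varphi_n\|<n^{-1}\|D^2\varphi_n\| .
$$
\end{lemma}
\begin{proof}
Take $\varphi_n$ violating \eqref{eq:stable} with $C=n$. After scaling and translation, their supports are disjoint subsets of $\Omega$ with diameters tending to zero, and $|A^\alpha:D^2\varphi_n|\le1$ for all $\alpha$. On the support of $\varphi_n$ select a control that minimizes $|A^\alpha:D^2\varphi_n|$, and elsewhere select the first control. Put $f^\alpha=0$ where $\alpha$ is selected and $f^\alpha=2$ otherwise.
\end{proof}

A function $g$ is \emph{separately convex} if it is convex in each coordinate. We call it \emph{$2$-homogeneous} if $g(tx)=t^2g(x)$ for all real $t$. Real-valued separately convex functions are continuous.

\begin{lemma}[separately convex envelope]\label{lem:envelope}
If $\cA$ is $H^2$-stable, there is a separately convex, $2$-homogeneous $g:\R^d\to\R$ such that
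$$
g(x)\le-|x|^2\qquad\text{whenever}\qquad\min_{A\in\cA}A:\diag x\le0\le\max_{A\in\cA}A:\diag x .
$$
\end{lemma}
\begin{proof}
For symmetric $M$, let $W(M)=C^2\min_A|A:M|^2-|M|^2$ and
$$
\overline W(M)=\inf\Big\{\int_{(0,1)^d}W(M+D^2\varphi):\varphi\in C_c^\infty((0,1)^d)\Big\}\le W(M).
$$
This quasiconvex envelope is convex along every line $M+\R\,a\otimes a$, with the value $-\infty$ allowed \cite[Proposition 3.4]{FM}. By \eqref{eq:stable}, $\overline W(0)=0$. Finiteness propagates along such lines, so $\overline W$ is finite everywhere. It is also $2$-homogeneous.

Suppose $A:M\le0\le A':M$ with $A,A'\in\cA$. There are $s_\pm\ge0$ such that $M_\pm=M\pm s_\pm e_1\otimes e_1$ satisfy $A:M_+=A':M_-=0$. Then $\overline W(M_\pm)\le-|M_\pm|^2$, and convexity gives $\overline W(M)\le-|M|^2$. Take $g(x)=\overline W(\diag x)$.
\end{proof}

\subsection{$C^0$ finite element approximations}\label{sec:fem}
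Let $\Omega\subset\R^3$ be a convex polyhedron with a conforming shape regular triangulation $\mathcal T_h$ and interior faces $\mathcal F_h^i$. Fix $k\ge5$. The space $V_h\subset H_0^1(\Omega)$ of \cite{Wu,GW} consists of the piecewise polynomials of degree $k$ that are $C^1$ on edges and $C^2$ at vertices. Second derivatives are taken elementwise. We write $\jump{\nabla v}$ for the jump of the normal derivative and $\Delta_F$ for the tangential Laplacian on $F$, and we set
$$
\|v\|_{\lambda,h}^2=\|D_h^2v\|^2+2\lambda\|\nabla v\|^2+\lambda^2\|v\|^2,\qquad
|v|_J^2=\sum_{F\in\mathcal F_h^i}h_F^{-1}\|\jump{\nabla v}\|_{L^2(F)}^2,
$$
$$
J_\lambda(w,v)=\sum_{F\in\mathcal F_h^i}\langle\jump{\nabla w},\Delta_Fv-\lambda v\rangle_F .
$$

\begin{lemma}[discrete Miranda--Talenti identity and enrichment, \cite{Wu,BS}]\label{lem:fem}
For $v\in V_h$,
\begin{equation}\label{eq:dMT}
\|L_\lambda v\|^2=\|v\|_{\lambda,h}^2+2J_\lambda(v,v).
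\end{equation}
Moreover, there is $E_hv\in V$ with $\|D_h^2(v-E_hv)\|\lesssim|v|_J$.
\end{lemma}

For $\lambda=0$, \eqref{eq:dMT} is the identity of \cite{Wu}. The other terms follow by elementwise integration by parts. The operator $E_h$ is constructed in \cite{BS} on the Lagrange space containing $V_h$; see also \cite[Section 2]{BK}.

For a bounded measurable coefficient $A$, define
\begin{equation}\label{eq:bh}
b_h(w,v)=(A:D_h^2w-\lambda w,L_\lambda v)-J_\lambda(w,v).
\end{equation}
In \cite{Wu,GW} the face term has the factor $2-\sqrt{1-\varepsilon}$, where $\varepsilon>0$ is the Cordes parameter. We use its value at $\varepsilon=0$. Inverse trace estimates give
\begin{equation}\label{eq:bounded}
|b_h(w,v)|\lesssim\big(\|A:D_h^2w-\lambda w\|+|w|_J\big)\|v\|_{\lambda,h}\qquad\forall w\in V+V_h,\ v\in V_h .
\end{equation}

\section{A dimension-independent theory for $N$ controls}\label{sec:N}
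Define
$$
\kappa_N^2:=\inf_{\beta>1}\ 2\Big(\frac{\beta}{\beta-1}\Big)^3\log(2N\beta^3).
$$
The choice $\beta=2$ gives $\kappa_N^2\le16\log(16N)$. The choice $\beta=\log N$ gives $\kappa_N^2=2\log N+O(\log\log N)$.

\subsection{Maximal Miranda--Talenti estimate}
\begin{theorem}[maximal Miranda--Talenti estimate]\label{thm:max}
Let $B_1,\dots,B_N$ be symmetric $d\times d$ matrices with $|B_\alpha|_{\rm op}\le1$. For every $H^2$ function $u$ on $\R^d$ or on a flat torus,
$$
\Big\|\max_\alpha|B_\alpha:D^2u|\Big\|\le\kappa_N\|\Delta u\| .
$$
\end{theorem}
\begin{proof}
A compactly supported function can be placed in a large torus. By density it is therefore enough to treat smooth periodic $u$. We normalize the measure of the torus and put $g=\Delta u$, $P_s=e^{s\Delta/2}$.

\textit{Step (i): representation.} Let $W_t$ be Brownian motion on the torus with uniform initial distribution. Fix $T>0$, and for $t\le T$ set
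$$
Y_t^\alpha=\int_0^tB_\alpha\nabla P_{T-s}g(W_s)\cdot dW_s,\qquad
\tau=\int_0^T|\nabla P_{T-s}g(W_s)|^2\,ds .
$$
The quadratic variation of every $Y^\alpha$ is at most $\tau$, and $\E\tau\le\|g\|^2$ by Parseval's identity. For smooth $\phi$, It\^o's formula for $P_{T-t}\phi(W_t)$ and the It\^o isometry give
$$
\E[Y_T^\alpha\phi(W_T)]=\int_0^T(B_\alpha\nabla P_sg,\nabla P_s\phi)\,ds=\big((I-P_{2T})B_\alpha:D^2u,\phi\big).
$$
The last equality is checked on Fourier modes. Hence $\E[Y_T^\alpha\mid W_T]$ is the value of $(I-P_{2T})B_\alpha:D^2u$ at $W_T$. With $Y^*=\max_\alpha\sup_t|Y_t^\alpha|$, Jensen's inequality yields
\begin{equation}\label{eq:proj}
\Big\|\max_\alpha|(I-P_{2T})B_\alpha:D^2u|\Big\|^2\le\E(Y^*)^2<\infty .
\end{equation}

\textit{Step (ii): martingale estimate.} A continuous martingale $Y$ starting at zero satisfies $\Pb(\sup|Y|\ge a,\ \langle Y\rangle\le v)\le2e^{-a^2/(2v)}$ \cite[Chapter IV]{RY}. Apply this, conditionally, to the increments of each $Y^\alpha$ after the first time at which $\max_\alpha|Y^\alpha|=s$. For $\beta>1$ and $\delta>0$ we obtain
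$$
\Pb(Y^*>\beta s)\le\Pb(\tau>\delta^2s^2)+2Ne^{-(\beta-1)^2/(2\delta^2)}\,\Pb(Y^*\ge s).
$$
Choose $\delta^{-2}=2(\beta-1)^{-2}\log(2N\beta^3)$, so that the last coefficient is $\beta^{-3}$. Integration against $2s\,ds$ gives
$$
(\beta^{-2}-\beta^{-3})\,\E(Y^*)^2\le\delta^{-2}\,\E\tau .
$$
Optimizing in $\beta$, we get $\E(Y^*)^2\le\kappa_N^2\|g\|^2$. Finally let $T\to\infty$ in \eqref{eq:proj}, noting that $D^2u$ has mean zero.
\end{proof}

\begin{remark}[Poisson preconditioning]
On a torus or on $\R^d$, let $L^\alpha=A^\alpha:D^2-\lambda$ with $\lambda>0$ and constant matrices satisfying $|A^\alpha-I|_{\rm op}\le\rho<1/\kappa_N$. Then
$$
\|\HH[u]-\HH[v]-L_\lambda(u-v)\|\le\rho\kappa_N\|L_\lambda(u-v)\| .
$$
Thus $u\mapsto u-L_\lambda^{-1}\HH[u]$ contracts the norm $\|L_\lambda\cdot\|$ by the factor $\rho\kappa_N$. Likewise, the form $(\HH[u],L_\lambda v)$ of \cite{SS} is strongly monotone with constant $1-\rho\kappa_N$. Neither constant depends on $d$ or $\lambda$.
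\end{remark}

\subsection{The Dirichlet problem}
\begin{theorem}[$H^2$ well-posedness]\label{thm:wellposed}
Let $\Omega\subset\R^d$ be a smooth bounded domain. Suppose that the $A^\alpha$ are continuous on $\overline\Omega$, with eigenvalues in $[1-\rho,1+\rho]$, and that $\rho\kappa_{2N}<1$. Then $\HH:V\to L^2(\Omega)$ is bijective, and
$$
\|u-v\|_{H^2(\Omega)}\le C\|\HH[u]-\HH[v]\|\qquad\forall u,v\in V,
$$
with $C$ independent of the $f^\alpha$. In particular, \eqref{eq:HJB} has a unique solution in $V$.
\end{theorem}
\begin{proof}
\textit{Step (i): localization.} Put $B^\alpha=A^\alpha-I$. Let $w\in V$ be supported in a ball of radius $r$ whose centre $x_0$ lies on $\partial\Omega$. After a rotation, flatten the boundary by a volume-preserving map whose derivative is $I+O(r)$. Extend $w$ oddly under the reflection $S$ in the flat boundary; the extension is in $H^2(\R^d)$. Apply Theorem~\ref{thm:max} (maximal Miranda--Talenti estimate) to the $2N$ matrices $B^\alpha(x_0)$ and $SB^\alpha(x_0)S$. Both integrands are even, so the estimate restricts to the half-space. Returning to $\Omega$, we find
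$$
\Big\|\max_\alpha|B^\alpha:D^2w|\Big\|\le\rho\kappa_{2N}\|\Delta w\|+o(1)\|D^2w\|+C\|w\|_{H^1},
$$
where $o(1)\to0$ as $r\to0$, uniformly in $x_0$. The same holds for interior balls.

Take $w=\eta_lu$, where $\sum_l\eta_l^2=1$ is a smooth partition subordinate to such balls, and sum in $\ell^2$. Since $\|D^2u\|\le C_\Omega\|\Delta u\|$, a small $r$ gives some $\vartheta<1$ with
\begin{equation}\label{eq:local}
\Big\|\max_\alpha|B^\alpha:D^2u|\Big\|\le\vartheta\|\Delta u\|+C\|u\|_{H^1}\qquad\forall u\in V.
\end{equation}
Let $\mathcal L$ be the set of convex combinations of $\Delta,L^1,\dots,L^N$ with measurable weights. By \eqref{eq:local} and \eqref{eq:Llambda}, we can fix $\lambda$ so large that $\|(L-\Delta)u\|\le\frac{1+\vartheta}2\|L_\lambda u\|$ for all $L\in\mathcal L$. The resolvents $(\lambda-L)^{-1}:L^2\to V$ then exist and are uniformly bounded.

\textit{Step (ii): removal of $\lambda$.} We claim that $\|u\|_{H^2}\le C\|Lu\|$ for all $L\in\mathcal L$ and $u\in V$. Otherwise $\|u_n\|_{H^2}=1$ and $L_nu_n\to0$ for some $L_n\in\mathcal L$. By mollification and dominated convergence, we may take the weights of $L_n$ to be continuous on $\overline\Omega$.

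Let $R_n=(\lambda-L_n)^{-1}$. Along a subsequence, $R_ng\rightharpoonup Rg$ in $V$ for every $g\in L^2$. The operator $R$ is compact on $L^2$, and $R_ng_n\to Rg$ in $L^2$ whenever $g_n\to g$ in $L^2$. We may also assume $u_n\to u$ in $L^2$. The identity $u_n=R_n(\lambda u_n-L_nu_n)$ shows that $u\ne0$ and $(I-\lambda R)u=0$.

Now let $g\in L^\infty$. By the $W^{2,p}$ theory for continuous leading coefficients and the Aleksandrov maximum principle \cite[Theorems 9.15 and 9.1]{GT}, there are $v_n\in V$, bounded in $L^\infty$, with $-L_nv_n=g$. Since $v_n=R_n(g+\lambda v_n)$, they are bounded in $V$. An $L^2$ limit point $v$ satisfies $(I-\lambda R)(g+\lambda v)=g$. Thus $I-\lambda R$ has dense range. By the Fredholm alternative it is injective, a contradiction.

\textit{Step (iii): continuation.} Put $\HH_t=(1-t)\Delta+t\HH$ for $0\le t\le1$. Pointwise, $\HH[u]-\HH[v]$ lies between the smallest and the largest of the $L^\alpha(u-v)$. Hence $\HH_t[u]-\HH_t[v]=L(u-v)$ for some $L\in\mathcal L$, and Step (ii) gives the asserted estimate uniformly in $t$. If $\HH_t$ is bijective, the equation $\HH_s[u]=g$ reads
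$$
u=\HH_t^{-1}\big(g+(t-s)(\HH[u]-\Delta u)\big).
$$
The right side is a contraction when $|t-s|$ is below a fixed constant. Since $\HH_0=\Delta$ is bijective, so is $\HH_1$.
\end{proof}

\subsection{Sharpness}
\begin{lemma}[separate convexity on the discrete cube]\label{lem:cube}
Let $n=\ell^2$ with an integer $\ell\ge2$, and let $g:\R^n\to\R$ be separately convex and $2$-homogeneous. Then $g(s)\ge0$ for some $s\in\{\pm1\}^n$ with $\sum_js_j=\ell$.
\end{lemma}
\begin{proof}
On $\{\pm1\}^n$ put $\sigma(s)=(\sum_js_j)^2-n=\sum_{i\ne j}s_is_j$. If the claim fails, then $g<0$ wherever $\sigma=0$. Average $g(t_1x_1,\dots,t_nx_n)$ against a smooth probability density concentrated near $t=(1,\dots,1)$. This preserves all these properties and makes $g$ smooth near $\{\pm1\}^n$.

Let $s^j$ be $s$ with its $j$th sign reversed. Convexity gives $g(s^j)\ge g(s)-2s_j\partial_jg(s)$. Summing over $j$ and using Euler's identity, we get
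$$
\mathcal Gg(s):=4g(s)+\sum_j\big(g(s^j)-g(s)\big)\ge0 .
$$
The operator $\mathcal G$ is symmetric, and $\mathcal G\sigma=0$. The sum $\sum_js_j$ has the parity of $\ell$ and changes by $2$ between neighbours. Hence $\sigma$ never has strictly opposite signs at neighbours. It follows that $\mathcal G|\sigma|=0$ where $\sigma\ne0$, while $\mathcal G|\sigma|>0$ where $\sigma=0$. Therefore
$$
0\le\sum_s|\sigma|\,\mathcal Gg=\sum_sg\,\mathcal G|\sigma|<0,
$$
a contradiction.
\end{proof}

Let $\rho^*(d,N)$ be the supremum of all $\rho\in(0,1)$ such that every set of at most $N$ symmetric $d\times d$ matrices with eigenvalues in $[1-\rho,1+\rho]$ is $H^2$-stable.

\begin{theorem}[sharp threshold]\label{thm:threshold}
For $d,N\ge2$,
$$
\max\Big\{\frac1{\sqrt d},\frac1{\kappa_N}\Big\}\le\rho^*(d,N)\le\frac1{\big\lfloor\sqrt{\min\{d,\log_2N\}}\big\rfloor}.
$$
If $N\to\infty$ and $d/\log N\to\infty$, then $\rho^*(d,N)\sqrt{2\log N}\to1$.
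\end{theorem}
\begin{proof}
Pointwise, $|\Delta\varphi|\le\min_A|A:D^2\varphi|+\max_A|(A-I):D^2\varphi|$. The norm of the last term is at most $\rho\min\{\sqrt d,\kappa_N\}\|\Delta\varphi\|$. This proves the lower bound.

For the upper bounds, let $n=\ell^2\le d$ with $\ell\ge2$, and let $t>1$. Suppose that $\epsilon^1,\dots,\epsilon^N\in\{\pm1\}^n$ satisfy
\begin{equation}\label{eq:cover}
\max_\alpha\ \epsilon^\alpha\cdot s\ge t\ell\qquad\forall s\in\{\pm1\}^n .
\end{equation}
Set $A^\alpha=I+t^{-1}\diag(\epsilon^\alpha,0)$. If $\sum_js_j=\ell$, then $A^\alpha:\diag(s,0)=\ell+t^{-1}\epsilon^\alpha\cdot s$. By \eqref{eq:cover} for $s$ and $-s$, these numbers have a nonnegative maximum and a nonpositive minimum. If $\{A^\alpha\}$ were stable, the function of Lemma~\ref{lem:envelope} (separately convex envelope) would contradict Lemma~\ref{lem:cube}. Hence \eqref{eq:cover} implies $\rho^*\le1/t$.

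If $2^n\le N$, we can use all sign vectors and $t=\ell$. This gives the stated upper bound, which is trivial when the denominator is $1$.

In the asymptotic regime, fix $\eta\in(0,1)$ and take
$$
\ell=\lfloor\min\{\sqrt d,\log N\}\rfloor,\qquad t=(1-\eta)\sqrt{2\log N}.
$$
Then $t\to\infty$ and $t=o(\ell)$. Choose the $\epsilon^\alpha$ independently and uniformly. The moderate deviation theorem \cite[Theorem 3.7.1]{DZ} gives
$$
\Pb(\epsilon^\alpha\cdot s\ge t\ell)=e^{-(1+o(1))t^2/2}\ge N^{\eta-1}
$$
for large $N$. So \eqref{eq:cover} fails with probability at most $2^n\exp(-N^\eta)$, which tends to zero because $n\le(\log N)^2$. Thus $\rho^*\le1/t$ eventually. Let $\eta\to0$ and compare with the lower bound.
\end{proof}

By Lemma~\ref{lem:unstable} (consequence of instability), the dimension-independent bound on $\rho$ in Theorem~\ref{thm:wellposed} is asymptotically optimal as well.

\begin{remark}[comparison with the Cordes condition]
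Let $d=2^p\ge4$, and index the coordinates by $\mathbb Z_2^p$. Consider the $2(d-1)$ matrices $I\pm\rho\diag\chi$, where $\chi$ runs over the nontrivial characters. With $G=S^TS$, the Cordes condition for $SAS^T$ reads
\begin{equation}\label{eq:cordesG}
\sqrt{d-1}\,|A^{1/2}GA^{1/2}|<A:G,
\end{equation}
which is convex in $G$. The family is invariant under sign changes of the coordinates and under translations of their indices. Averaging $G$ over these symmetries reduces to $G=I$. Hence the Cordes condition holds in some coordinates exactly when $\rho<(d-1)^{-1/2}$. The family is nevertheless stable up to $\rho=(1-o(1))/\sqrt{2\log d}$.
\end{remark}

\section{Three controls in three dimensions}\label{sec:three}
\begin{theorem}[necessity of the Cordes condition]\label{thm:three}
A set of at most three SPD $3\times3$ matrices is $H^2$-stable if and only if it satisfies the Cordes condition in some coordinates.
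\end{theorem}
\begin{proof}
Only necessity needs proof. Let $\cC(A)$ be the open convex cone of symmetric $G$ satisfying \eqref{eq:cordesG} with $d=3$. Its elements are SPD, since the sum of two eigenvalues of a symmetric $H$ is at most $\sqrt2|H|$. The cone $\cC(I)$ is circular, with dual cone $\{Y:\tr Y\ge|Y|\}$. Consequently
$$
\cC(A)^*=\{A^{1/2}YA^{1/2}:\tr Y\ge|Y|\}.
$$

Any two of these cones $\cC(A)$, $\cC(A')$ meet. Indeed, after a congruence $A=I$ and $A'=\diag r$. For $p\in(0,\infty)^3$, the matrix $G_p=\diag(p_2+p_3,p_3+p_1,p_1+p_2)$ satisfies $(\tr G_p)^2-2|G_p|^2=4\sum_{i<j}p_ip_j>0$. Since $A'G_r=G_{(r_2r_3,r_3r_1,r_1r_2)}$, both cones contain $G_r$.

It remains to reach a contradiction when $\{A_1,A_2,A_3\}$ is stable and $\bigcap_i\cC(A_i)=\varnothing$.

\textit{Step (i): a diagonal dual certificate.} By separation there are $Y_i\in\cC(A_i)^*$, not all zero, with $Y_1+Y_2+Y_3=0$. None is positive semidefinite. If $Y_3$ were, pairing with $G\in\cC(A_1)\cap\cC(A_2)$ would force all three to vanish. If $\tr Y\ge|Y|$, the two smallest eigenvalues of $Y$ have a nonnegative sum. So each $Y_i$ has signature $(+,+,-)$.

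The cubic form $\det(sY_1+tY_2)$ has the signs $-,+,-,+$ at $(1,0)$, $(1,1)$, $(0,1)$, $(-1,0)$. Thus $Y_2^{-1}Y_1$ has three distinct real eigenvalues, and its eigenvectors diagonalize both forms. The change $A_i\mapsto SA_iS^T$ replaces $Y_i$ by $SY_iS^T$. We may therefore assume $Y_i=\diag y_i$. Each $y_i$ has one negative entry and $\sum_iy_i=0$, so we can label them with $y_{ii}<0$. Then
\begin{equation}\label{eq:dominant}
|y_{ii}|>y_{ji}>0\qquad(j\ne i).
\end{equation}

Let $\mu_i\in\R^3$ have entries $\mu_{ij}=1/y_{ij}$. With $\tilde Y=A_i^{-1/2}Y_iA_i^{-1/2}$,
$$
A_i:\diag\mu_i=\tr\tilde Y^{-1}=\frac{(\tr\tilde Y)^2-|\tilde Y|^2}{2\det\tilde Y}\le0 .
$$
Let $j\ne i$, and let $a$ be the diagonal of $A_j$. The last inequality for $j$, together with \eqref{eq:dominant}, gives
$$
\frac{a_i}{|y_{ii}|}<\frac{a_i}{y_{ji}}<\frac{a_j}{|y_{jj}|}<\frac{a_j}{y_{ij}} .
$$
Hence $A_j:\diag\mu_i>0$. The function $g$ of Lemma~\ref{lem:envelope} (separately convex envelope) is therefore negative at $\mu_1,\mu_2,\mu_3$.

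\textit{Step (ii): a staircase.} By \eqref{eq:dominant}, the vector $w=y_1\times y_2$ has positive entries. It is orthogonal to all $y_i$. So the separately affine form
$$
\sigma(x)=w_1x_2x_3+w_2x_3x_1+w_3x_1x_2
$$
vanishes at each $\mu_i$. Put
$$
t=\frac{\mu_{21}\mu_{13}\mu_{32}}{\mu_{23}\mu_{12}\mu_{31}}.
$$
We may move $\mu_1$ slightly within $\{\sigma=0\}$, keeping its signs and $g(\mu_1)<0$, to ensure $t\ne1$. Exchanging the labels $1$ and $2$ inverts $t$, so assume $t>1$.

Choose $x\in(0,\infty)^3$ with $x_2/x_3=\mu_{12}/\mu_{13}$ and $x_1/x_2=\mu_{31}/\mu_{32}$. Then $tx_1/x_3=\mu_{21}/\mu_{23}$. Set
$$
X_0=x,\qquad X_1=(tx_1,x_2,x_3),\qquad X_2=(tx_1,tx_2,x_3),\qquad X_3=tx .
$$
For $i=1,2,3$, the line through $X_{i-1}$ and $X_i$ is parallel to $e_i$ and contains a point $s_i\mu_i$ with $s_i>0$. Moreover $X_{i-1}=\theta_iX_i+(1-\theta_i)s_i\mu_i$ with $0<\theta_i<1$. Therefore
$$
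\sigma(X_{i-1})=\theta_i\sigma(X_i)>0,\qquad g(X_{i-1})<\theta_ig(X_i).
$$
The ratio $g/\sigma$ thus increases strictly from $X_0$ to $X_3=tX_0$. This contradicts homogeneity.
\end{proof}

\begin{remark}[loss of discrete stability]
For an unstable set, take $A$ and $\varphi_n$ from Lemma~\ref{lem:unstable}, and fix $\lambda$. Insert the interpolant of $\varphi_n$ as $w$ in \eqref{eq:bounded}, let $h\to0$, and then let $n\to\infty$. The inf-sup constant of $b_h$ in $\|\cdot\|_{\lambda,h}$ tends to zero as $h\to0$. So the uniform coercivity on which \cite{GW} relies is lost for every triple that violates the Cordes condition in all coordinates.
\end{remark}

\section{Four controls in three dimensions}\label{sec:four}

\subsection{A stable family outside the Cordes range}
Let $a_1=(1,-1,-1)$, $a_2=(-1,1,-1)$, $a_3=(-1,-1,1)$, $a_4=(1,1,1)$, and $E_j=a_j\otimes a_j$. Let $m_1,\dots,m_4$ be the rows of the orthogonal matrix
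$$
m=\frac1{14}\begin{pmatrix}11&1&-5&7\\-5&11&1&7\\1&-5&11&7\\7&7&7&-7\end{pmatrix}.
$$
Define
\begin{equation}\label{eq:family}
B_\alpha=\frac13\sum_{j=1}^4m_{\alpha j}E_j,\qquad A^\alpha=I-\rho B_\alpha,\qquad K=\bigcup_{\alpha=1}^4\R B_\alpha .
\end{equation}
Explicitly,
$$
B_1=\frac1{21}\begin{pmatrix}7&-5&1\\-5&7&11\\1&11&7\end{pmatrix},\qquad
B_4=\frac13\begin{pmatrix}1&-1&-1\\-1&1&-1\\-1&-1&1\end{pmatrix},
$$
and $B_2,B_3$ arise from $B_1$ by cyclic permutation of the coordinates. Each row of $m$ sums to $1$, and $E_i:E_j=1+8\delta_{ij}$. Hence
$$
\tr B_\alpha=|B_\alpha|=1,\qquad B_\alpha:B_\beta=\tfrac19\quad(\alpha\ne\beta).
$$
All $B_\alpha$ are invertible, so $|B_\alpha|_{\rm op}<1$. By orthogonality of $m$, every quadratic form $q$ satisfies
\begin{equation}\label{eq:frame}
\sum_\alpha q(B_\alpha)=\frac19\sum_jq(E_j).
\end{equation}
The key to this section is the next lemma. Its proof occupies Section~\ref{sec:analysis}.

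\begin{lemma}[rigidity estimate]\label{lem:rigid}
Let $\Omega\subset\R^3$ be a bounded convex domain. Then
$$
\|D^2u\|\le C_\Omega\|\dist(D^2u,K)\|\qquad\forall u\in V.
$$
\end{lemma}

In the rest of this section, $L^\alpha=A^\alpha:D^2-\lambda$ with the matrices \eqref{eq:family} and $\lambda\ge0$.

\begin{theorem}[well-posedness beyond the Cordes condition]\label{thm:four}
Let $\Omega\subset\R^3$ be a bounded convex domain. There is $\kappa<1$, depending only on $\Omega$, such that the following holds for $1\le\rho<1/\kappa$. The matrices $A^1,\dots,A^4$ are SPD and $H^2$-stable, but they violate the Cordes condition in all coordinates. Moreover,
\begin{equation}\label{eq:contraction}
\|\HH[u]-\HH[v]-L_\lambda(u-v)\|\le\rho\kappa\|L_\lambda(u-v)\|\qquad\forall u,v\in V,
\end{equation}
and \eqref{eq:HJB} has a unique solution in $V$.
\end{theorem}
\begin{proof}
Since $|B_\alpha|=1$, every symmetric $M$ satisfies
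\begin{equation}\label{eq:pyth}
\max_\alpha|B_\alpha:M|^2=|M|^2-\dist(M,K)^2 .
\end{equation}
Lemma~\ref{lem:rigid} (rigidity estimate) therefore gives $\|\max_\alpha|B_\alpha:D^2u|\|\le\kappa\|D^2u\|$ with $\kappa<1$. We may take $\kappa\ge\max_\alpha|B_\alpha|_{\rm op}\ge2/3$, which makes the $A^\alpha$ SPD. The Miranda--Talenti estimate and \eqref{eq:Llambda} now give \eqref{eq:contraction}, and Banach's fixed point theorem gives the solution. Stability follows as in Theorem~\ref{thm:threshold}, after scaling the support of $\varphi$ into $\Omega$.

Suppose that all $SA^\alpha S^T$ satisfy \eqref{eq:cordes}. Put $M'=S^{-T}MS^{-1}$ and $q(M)=(\tr M')^2-|M'|^2$. For $\beta\ne\alpha$,
$$
A^\alpha:B_\alpha=1-\rho\le0<1-\rho/9=A^\beta:B_\alpha .
$$
So $A:B_\alpha=0$ for a convex combination $A$ of $A^\alpha$ and $A^\beta$, and $SAS^T$ satisfies \eqref{eq:near}. Then
$$
|\tr B_\alpha'|=|(I-\gamma SAS^T):B_\alpha'|<|B_\alpha'| .
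$$
Thus $q(B_\alpha)<0$ for all $\alpha$. But $q$ vanishes on the rank-one matrices $E_j$, which contradicts \eqref{eq:frame}.
\end{proof}

\begin{remark}[no quadratic proof]\label{rmk:quadratic}
If a quadratic form satisfies $\int q(D^2\varphi)\ge0$ for all test functions, then $q(E_j)\ge0$. By \eqref{eq:frame}, it cannot be negative at all four $B_\alpha$. Hence no such form satisfies $q(M)\le C\dist(M,K)^2-|M|^2$.
\end{remark}

\subsection{Uniform coercivity and preconditioning}
We return to the setting of Section~\ref{sec:fem}.

\begin{lemma}[discrete rigidity estimate]\label{lem:drigid}
For all $v\in V_h$,
$$
|v|_J+\|D_h^2v\|\lesssim\|\dist(D_h^2v,K)\| .
$$
\end{lemma}
\begin{proof}
Fix $T\in\mathcal T_h$. One of the four lines, say $\R B_\alpha$, is nearest to $D^2v$ on at least a quarter of the inscribed ball of $T$. By the Remez inequality for polynomials of bounded degree, the norm of $D^2v-(B_\alpha:D^2v)B_\alpha$ on that ball is $\lesssim\|\dist(D^2v,K)\|_{L^2(T)}$.

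If a polynomial has Hessian $\mu B_\alpha$, symmetry of its third derivatives makes $\nabla\mu$ parallel to every column of $B_\alpha$. Hence $\mu$ is constant. By finite dimensionality, scaling and shape regularity, there is a quadratic polynomial $q_T$ with
$$
h_T^{-1/2}\|\nabla(v-q_T)\|_{L^2(\partial T)}\lesssim\|\dist(D^2v,K)\|_{L^2(T)} .
$$
On a face $F$, the polynomial $\jump{\nabla v}$ vanishes at the three vertices. Its norm is therefore bounded by a constant times its distance from the affine functions. The normal jump of the gradients $\nabla q_T$ is affine. Summing over the faces gives $|v|_J\lesssim\|\dist(D_h^2v,K)\|$.

Finally, Lemma~\ref{lem:fem} and Lemma~\ref{lem:rigid} (rigidity estimate) give
\[
\|D_h^2v\|\lesssim\|\dist(D^2E_hv,K)\|+|v|_J\lesssim\|\dist(D_h^2v,K)\|+|v|_J .\qedhere
\]
\end{proof}

\begin{theorem}[uniform coercivity and preconditioning]\label{thm:fem}
There is $\rho_1\in(1,1/\kappa]$, depending only on the convex polyhedron $\Omega$, the degree $k$ and the shape regularity, with the following properties. Let $1\le\rho<\rho_1$, and let $A$ be measurable with values in the convex hull of $A^1,\dots,A^4$.
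\begin{enumerate}
\item For all $v,w\in V_h$,
$$
b_h(v,v)\ge\tfrac12(1-\rho^2/\rho_1^2)\|v\|_{\lambda,h}^2,\qquad|b_h(w,v)|\lesssim\|w\|_{\lambda,h}\|v\|_{\lambda,h}.
$$
\item There is a unique $u_h\in V_h$ with $(\HH[u_h],L_\lambda v)=J_\lambda(u_h,v)$ for all $v\in V_h$. The solution $u$ of \eqref{eq:HJB} satisfies
$$
\|u-u_h\|_{\lambda,h}\lesssim\inf_{v\in V_h}\big(\|u-v\|_{\lambda,h}+|v|_J\big).
$$
\item Let $P:V_h'\to V_h$ be SPD with $c_1\langle P^{-1}v,v\rangle\le\|v\|_{\lambda,h}^2\le c_2\langle P^{-1}v,v\rangle$. Then GMRES for $b_h$, preconditioned by $P$ and run in the $P^{-1}$ inner product, converges linearly. Its rate is bounded in terms of $c_2/c_1$ and the constants in the first assertion.
\end{enumerate}
The constants are independent of $h$, $\lambda$ and $A$.
\end{theorem}
\begin{proof}
By \eqref{eq:pyth} and Lemma~\ref{lem:drigid} (discrete rigidity estimate), there is $\rho_1\in(1,1/\kappa]$ with $\|(A-I):D_h^2v\|\le(\rho/\rho_1)\|D_h^2v\|$. From \eqref{eq:dMT} and \eqref{eq:bh},
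$$
2b_h(v,v)=\|A:D_h^2v-\lambda v\|^2-\|(A-I):D_h^2v\|^2+\|v\|_{\lambda,h}^2 .
$$
This proves coercivity. Boundedness follows from \eqref{eq:bounded} and $|w|_J\lesssim\|D_h^2w\|$.

For $w,w'\in V+V_h$, the difference $\HH[w]-\HH[w']$ equals $A:D_h^2(w-w')-\lambda(w-w')$ for some coefficient $A$ as above. So the nonlinear scheme is strongly monotone and Lipschitz, and it has a unique solution. The exact solution satisfies the same equations. Monotonicity and \eqref{eq:bounded} then give $\|u_h-v\|_{\lambda,h}\lesssim\|u-v\|_{\lambda,h}+|v|_J$ for all $v\in V_h$.

Let $c_b$ and $C_b$ be the coercivity and continuity constants of $b_h$. In the $P^{-1}$ inner product, the preconditioned operator has coercivity constant at least $c_bc_1$ and norm at most $C_bc_2$, as in \cite[Section 3]{GW}. By Elman's estimate \cite{Elman}, $n$ steps reduce the preconditioned residual by at least the factor $(1-(c_bc_1/(C_bc_2))^2)^{n/2}$.
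\end{proof}

The auxiliary space preconditioners of \cite{GW} are built from the norm $\|\cdot\|_{\lambda,h}$ alone. Their spectral equivalence with that norm does not involve the coefficients, so they need no modification for the family \eqref{eq:family}.

\section{Analysis of the rigidity estimate}\label{sec:analysis}
The matrices $E_j$ form a basis of the space $\mathbb L$ of symmetric matrices with equal diagonal entries. In the coordinates $z\in\R^4$ of this basis, $K$ becomes $\bigcup_\alpha\R m_\alpha$. A Hessian with values in $\mathbb L$ consists of four plane waves with directions $a_j$. Any three of these directions are independent, but all four are not. This motivates the following terminology.

A random vector $\xi\in\R^4$ is \emph{admissible} if it is square integrable, has mean zero, and any three of its components are independent. An \emph{integrand} is a $2$-homogeneous function $\Phi$ that is smooth on $\R^4\setminus\{0\}$; its gradient is globally Lipschitz. It has the \emph{Jensen property} if
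$$
\E\Phi(z+\xi)\ge\Phi(z)\qquad\text{for all }z\in\R^4\text{ and all admissible }\xi .
$$
Such an integrand is separately convex. We construct one that is negative on $K\setminus\{0\}$, and then prove a semicontinuity statement for it.

\subsection{Quadratic forms vanishing on $K$}
We use two properties of $m$. First, all its entries and all its $2\times2$ minors are nonzero. Second, the matrix $(1/m_{\alpha j})$ has rank at least $3$, because its leading block is a $3\times3$ circulant with nonconstant entries and nonzero row sum.

Define $\pi=(\pi_1,\pi_2,\pi_3):\R^4\to\R^3$ by
\begin{align*}
\pi_1(z)&=343z_2z_3+z_4(127z_1-12z_2+228z_3),\\
\pi_2(z)&=343z_3z_1+z_4(127z_2-12z_3+228z_1),\\
\pi_3(z)&=343z_1z_2+z_4(127z_3-12z_1+228z_2).
\end{align*}
Substitution shows that $\pi$ vanishes at the eight vectors $e_1,\dots,e_4,m_1,\dots,m_4$. Also $\E\pi(z+\xi)=\pi(z)$ for admissible $\xi$. Let $\Sigma_j$ be the union of the planes spanned by $e_j$ and one of the other seven vectors.

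\begin{lemma}[structure of $\pi$]\label{lem:pi}
\leavevmode
\begin{enumerate}
\item[(a)] The zero set of $\pi$ is the union of the eight lines $\R e_j$ and $\R m_\alpha$.
\item[(b)] If $\pi(z)\times\partial_j\pi(z)=0$, then $z\in\Sigma_j$.
\item[(c)] If $\xi$ is admissible and $\pi(z+\xi)$ lies almost surely on a fixed line through $0$, then the components of $\xi$ are independent.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal D$ be the space of matrices $\diag p-m^T(\diag r)m$ with $p,r\in\R^4$. Multiplying such a matrix by $m$ on the left gives the entries $m_{\alpha j}(p_j-r_\alpha)$, so $\dim\mathcal D=7$. The symmetric matrices of $\pi_1,\pi_2,\pi_3$ are independent and orthogonal to $\mathcal D$. They therefore span its orthogonal complement.

(a) If $\pi(z)=0$, then $zz^T\in\mathcal D$. With $y=mz$, this means
$$
y_\alpha z_j=m_{\alpha j}(p_j-r_\alpha).
$$
If some $z_j=0$, then $r$ is constant and $zz^T$ is diagonal. If some $y_\alpha=0$, then $p$ is constant and $yy^T$ is diagonal. In both cases $z$ lies on one of the eight lines. In the remaining case, $1/m_{\alpha j}=(p_j-r_\alpha)/(y_\alpha z_j)$ would have rank at most $2$.

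(b) Suppose first that $\partial_j\pi(z)=0$. Then $e_jz^T+ze_j^T\in\mathcal D$, so
$$
m_{\alpha j}z_l=m_{\alpha l}(p_l-r_\alpha)\qquad(l\ne j).
$$
If all these $z_l$ were nonzero, every column of $(1/m_{\alpha l})$ would be a combination of $(1/m_{\alpha j})_\alpha$ and $(r_\alpha/m_{\alpha j})_\alpha$, which is impossible. Hence one of them vanishes, $r$ is constant, and $z\in\R e_j$.

Suppose next that $\partial_j\pi(z)\ne0$. Then $\pi(z+te_j)=\pi(z)+t\partial_j\pi(z)$ vanishes for some $t$, and (a) gives $z\in\Sigma_j$.

(c) If a component of $\xi$ vanishes almost surely, there is nothing to prove. Assume that none does. There is a two-dimensional space $\Pi\subset\R^3$ such that $c\cdot\pi(z+\xi)=0$ for $c\in\Pi$. By admissibility, $\xi_2\xi_3$ and $\xi_1\xi_4$ are nonzero elements of $L^2$. They are orthogonal to constants, to all $\xi_j$, and to the other four products $\xi_i\xi_j$ with $i<j$. Expanding $c\cdot\pi(z+\xi)$, we obtain
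$$
343c_1\,\xi_2\xi_3+(127c_1+228c_2-12c_3)\,\xi_1\xi_4=0 .
$$
Choosing a nonzero $c\in\Pi$ with $c_1=0$ shows that $(0,1,19)\in\Pi$. The cyclic versions of this argument give $(19,0,1),(1,19,0)\in\Pi$. These three vectors are independent, a contradiction.
\end{proof}

\subsection{Construction of the integrand}
For an integrand $\Phi$, put $R_\Phi(z,\xi)=\Phi(z+\xi)-\Phi(z)-\nabla\Phi(z)\cdot\xi$. Since $\nabla\Phi$ is Lipschitz, we have $|R_\Phi(z,\xi)|\lesssim|\xi|^2$ and
\begin{equation}\label{eq:RLip}
|R_\Phi(z,\xi)-R_\Phi(z',\xi')|\lesssim|z-z'||\xi|+(|\xi|+|\xi'|)|\xi-\xi'| .
\end{equation}

\begin{lemma}[limits of remainders]\label{lem:limits}
Let $\Phi$ be a separately convex integrand. Let $\xi^n$ be random vectors such that $\xi^n$ and the products $\xi_i^n\xi_j^n$, $i\ne j$, are bounded in $L^2$.
\begin{enumerate}
\item[(a)] If $|z^n|\to\infty$ and $\E\xi_i^n\xi_j^n\to0$ for $i\ne j$, then $\liminf\E R_\Phi(z^n,\xi^n)\ge0$.
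\item[(b)] If $z^n\to z$ and $\xi^n\to\xi$ in law, then $\liminf\E R_\Phi(z^n,\xi^n)\ge\E R_\Phi(z,\xi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $R_\Phi(z,\xi)=\sum_jR_\Phi(z,\xi_je_j)+I(z,\xi)$. The terms of the sum are nonnegative. Adding the components of $\xi$ one at a time gives
$$
I(z,\xi)=\sum_{i<j}\xi_i\xi_j\int_0^1\!\!\int_0^1\partial_{ij}\Phi\Big(z+s\sum_{l<j}\xi_le_l+t\xi_je_j\Big)\,ds\,dt .
$$
Let $p(\xi)=\sum_{i<j}|\xi_i\xi_j|$. As $D^2\Phi$ is smooth away from $0$ and homogeneous of degree zero,
$$
|I|\lesssim p(\xi),\qquad\Big|I-\sum_{i<j}\partial_{ij}\Phi(z)\xi_i\xi_j\Big|\lesssim p(\xi)\frac{|\xi|}{|z|}.
$$
The second bound and the Cauchy--Schwarz inequality give (a). By the first bound, $I(z^n,\xi^n)$ is uniformly integrable. Together with Fatou's lemma for the nonnegative terms, this gives (b).
\end{proof}

\begin{lemma}[separating integrand]\label{lem:Phi}
There is an integrand $\Phi$ with the Jensen property such that $\Phi(m_\alpha)=-1$ and $\Phi(e_j)=3$ for all $\alpha$ and $j$.
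\end{lemma}
\begin{proof}
\textit{Step (i): convexity on the exceptional planes.} Let $\zeta(z)=|z|^{-4}\sum_{i<j}z_i^2z_j^2$, which vanishes exactly on the coordinate axes. Choose a smooth $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Put $q_\alpha(z)=z_1z_2/(m_{\alpha1}m_{\alpha2})$.

Along a line $m_\alpha+te_j$, the function $q_\alpha$ is affine in $t$, and $\zeta$ is a positive rational function asymptotic to a positive multiple of $t^{-2}$. For large $R$, the function $\chi(R^2\zeta)$ thus varies only where $|t|$ is comparable to $R$. Its first two derivatives there are $O(R^{-1})$ and $O(R^{-2})$. We fix $R$ so large that, on all sixteen lines,
$$
\big|\partial_t^2\big(\chi(R^2\zeta)q_\alpha\big)\big|\le\tfrac14,\qquad R^2\zeta(m_\alpha)\ge2 .
$$

Let $Z=\{|z|=1,\ \zeta\ge R^{-2}\}$, and define
$$
Z_\alpha=Z\cap\bigcup_j\spn(e_j,m_\alpha),\qquad Z_0=Z\cap\bigcup_{i<j}\spn(e_i,e_j).
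$$
The entries and $2\times2$ minors of $m$ are nonzero, so planes from different unions meet only on the coordinate axes. Hence $Z_0,\dots,Z_4$ are disjoint compact sets. Choose smooth even functions $\eta_\alpha$, homogeneous of degree zero, equal to $1$ on $Z_\alpha$ and to $0$ on the other four sets. Define the integrand
$$
\psi(z)=|z|^2-4\chi(R^2\zeta(z))\sum_\alpha\eta_\alpha(z)q_\alpha(z).
$$
It equals $|z|^2-4\chi(R^2\zeta)q_\alpha$ on $\spn(e_j,m_\alpha)$ and $|z|^2$ on the coordinate planes. Consequently
$$
\psi(m_\alpha)=-3,\qquad\psi(e_j)=1,\qquad\partial_j^2\psi\ge1\quad\text{on }\Sigma_j\setminus\{0\}.
$$

\textit{Step (ii): separate convexity.} For $t>0$, set $h_t(z)=(t^2|\pi(z)|^2+|z|^4)^{1/2}$. This integrand has the Jensen property, because $\E\pi(z+\xi)=\pi(z)$, $\E|z+\xi|^2\ge|z|^2$, and the Euclidean norm is convex. In particular $\partial_j^2h_t\ge0$.

On the unit sphere, $\partial_j^2\psi\ge1/2$ in an open neighbourhood of $\Sigma_j$. On the compact complement, Lemma~\ref{lem:pi}(b) gives
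$$
t^{-1}\partial_j^2h_t\longrightarrow\partial_j^2|\pi|=\frac{|\pi\times\partial_j\pi|^2}{|\pi|^3}>0\qquad\text{uniformly as }t\to\infty .
$$
So for a large $t_0$, the integrand $\Phi_0=\psi+h_{t_0}$ satisfies $\partial_j^2\Phi_0\ge1/2$ for all $j$. Thus $\Psi=\Phi_0-|z|^2/4$ is separately convex.

\textit{Step (iii): the Jensen property.} We show that $\Phi=\Phi_0+h_n$ has the Jensen property for some integer $n$. It then has the required values, since $h_t=1$ at the eight vectors.

Otherwise there are $z^n$ and admissible $\xi^n$, normalized by $\E|\xi^n|^2=1$, such that
\begin{equation}\label{eq:violate}
\E R_\Psi(z^n,\xi^n)+\tfrac14+\big(\E h_n(z^n+\xi^n)-h_n(z^n)\big)<0 .
\end{equation}
The bracket is nonnegative, so $\E R_\Psi(z^n,\xi^n)<-1/4$. By Lemma~\ref{lem:limits}(a), the sequence $z^n$ is bounded. Along a subsequence, $z^n\to z$ and $\xi^n\to\xi$ in law, and $\xi$ is admissible. Lemma~\ref{lem:limits}(b) gives $\E R_\Psi(z,\xi)\le-1/4$.

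By \eqref{eq:violate}, the bracket is also bounded. Dividing it by $n$ and using Fatou's lemma, we get
$$
\E|\pi(z+\xi)|\le|\pi(z)|=|\E\pi(z+\xi)| .
$$
Hence $\pi(z+\xi)$ lies almost surely on a fixed ray. By Lemma~\ref{lem:pi}(c), the components of $\xi$ are independent. Jensen's inequality in one variable at a time now gives $\E R_\Psi(z,\xi)\ge0$, a contradiction.
\end{proof}

\subsection{Semicontinuity}
For $0<\theta\le1$, let $\Gamma_j(\theta)=\{\omega\in\R^3:|\omega\times a_j|\le\theta|\omega|\}$. The next lemma does not assume equi-integrability.

\begin{lemma}[semicontinuity]\label{lem:lsc}
Let $\Phi$ be an integrand with the Jensen property. Let $z\in L^2(\R^3;\R^4)$, and let $v^n$ be bounded in that space. Suppose that, for all $j$, $\theta$ and $r>0$, the $L^2$ norm of the Fourier transform $\hat v_j^n$ outside $\Gamma_j(\theta)\cap\{|\omega|\ge r\}$ tends to zero. Then
$$
\liminf_{n\to\infty}\int\Phi(z+v^n)\ge\int\Phi(z).
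$$
\end{lemma}
\begin{proof}
\textit{Step (i): plane waves on a cube.} Let $Q=(0,1)^3$ and $J=(-3,3)$. We claim that for each $\delta>0$ there is $C_\delta$ such that
\begin{equation}\label{eq:plane}
\int_QR_\Phi(y,v)\,dx\ge-\delta\|\phi\|_{L^2(J)}^2-C_\delta\|\phi\|_{H^{-1}(J)}^2
\end{equation}
whenever $y\in\R^4$, $\phi\in L^2(J;\R^4)$ and $v_j(x)=\phi_j(a_j\cdot x)$.

Otherwise, by homogeneity, there are $y^n$ and $\phi^n$ with $\|\phi^n\|_{L^2}=1$ that violate \eqref{eq:plane} with $C_\delta=n$. The left side is bounded, so $\phi^n\rightharpoonup0$. Regard $\xi^n=(\phi_j^n(a_j\cdot x))_j$ as a random vector on $Q$. Any three of the functions $a_j\cdot x$ are coordinates on $\R^3$. By Fubini's theorem, $\xi_i^n\xi_j^n$ is bounded in $L^2(Q)$ for $i\ne j$, and it tends weakly to zero. Lemma~\ref{lem:limits}(a) shows that $y^n$ is bounded.

Pass to a subsequence along which $y^n\to y$ and $\xi^n$ generates a Young measure $(\nu_x)$. Almost every $\nu_x$ has finite second moment and mean zero. For bounded sequences of functions of three different coordinates, the weak-$*$ limit of the product is the product of the weak-$*$ limits. Applied to $g_j(\phi_j^n)$ with $g_j\in C_c(\R)$, this shows that $\nu_x$ is admissible for almost every $x$. The laws of $\xi^n$ converge to $\int_Q\nu_x\,dx$. Lemma~\ref{lem:limits}(b) and the Jensen property give $\liminf\int_QR_\Phi(y^n,\xi^n)\ge0$, a contradiction.

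\textit{Step (ii): one frequency block.} Let $G\ge2$, and let $P\ge2$ be an integer. Suppose that $Z\in H^1(\R^3;\R^4)$ and that each $\hat v_j$ is supported in $\Gamma_j(\theta)\cap\{r\le|\omega|\le G^{P-1}r\}$. We claim that
\begin{equation}\label{eq:block}
\int\Phi(Z+v)-\int\Phi(Z)\ge-C\Big(\delta+\frac{C_\delta}G+\theta G^P\Big)\|v\|^2-C\frac{\sqrt G}r\|\nabla Z\|\|v\|,
\end{equation}
with $C$ depending only on $\Phi$.

By Plancherel's theorem, $v_j=a_j\cdot\nabla w_j$ with $\|w_j\|\le r^{-1}\|v_j\|$, and $\|a_j\times\nabla v_j\|\le\theta G^{P-1}r\|v_j\|$. Integration by parts gives
$$
\Big|\int\nabla\Phi(Z)\cdot v\Big|\lesssim r^{-1}\|\nabla Z\|\|v\| .
$$
It remains to estimate $\int R_\Phi(Z,v)$. Since \eqref{eq:block} is invariant under dilation, assume $r=\sqrt G$ and tile $\R^3$ by translates of $Q$.

The cube $Q$ lies in the cylinder $U_j=\{|a_j\cdot x|<3,\ |a_j\times x|<3\}$. Let $\phi_j(t)$ and $\bar w_j(t)$ be the means of $v_j$ and $w_j$ over its cross-section $a_j\cdot x=t$. Then $\phi_j=3\bar w_j'$. Together with the Poincar\'e inequality on the cross-sections, this gives
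$$
\|\phi_j\|_{L^2(J)}\lesssim\|v_j\|_{L^2(U_j)},\qquad\|\phi_j\|_{H^{-1}(J)}\lesssim\|w_j\|_{L^2(U_j)},
$$
$$
\|v_j-\phi_j(a_j\cdot x)\|_{L^2(Q)}\lesssim\|a_j\times\nabla v_j\|_{L^2(U_j)} .
$$
On each cube, use \eqref{eq:RLip} to replace $Z$ by its mean and $v$ by these plane waves, and then apply \eqref{eq:plane}. The translated cylinders have bounded overlap. After summation, the two replacements cost at most $C\|\nabla Z\|\|v\|+C\theta G^P\|v\|^2$, and \eqref{eq:plane} costs at most $C(\delta+C_\delta/G)\|v\|^2$. This proves \eqref{eq:block}.

\textit{Step (iii): summation over the blocks.} The functional $\int\Phi$ is Lipschitz on bounded subsets of $L^2$. We may therefore assume that $\hat z$ is supported in a ball $\{|\omega|\le r\}$. Fix $\delta,G,P,\theta$. Up to an error that vanishes as $n\to\infty$, we may also assume that $\hat v_j^n$ is supported in $\Gamma_j(\theta)\cap\{|\omega|\ge Gr\}$.

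Consider the annuli $\{G^ir\le|\omega|<G^{i+1}r\}$, $i\ge1$. For some residue class of $i$ modulo $P$, the corresponding part of $v^n$ has norm at most $P^{-1/2}\|v^n\|$. Remove it. The rest is an orthogonal sum of blocks $v^{(b)}$, $b\ge1$, of the kind treated in Step (ii), with inner radii satisfying $r_{b+1}\ge Gr_b$.

Put $Z_b=z+\sum_{b'<b}v^{(b')}$, and let $Z_\infty$ be the limit. Because of the removed annuli, $\hat Z_b$ is the restriction of $\hat Z_\infty$ to $\{|\omega|\le r_b/G\}$. Summing a geometric series at each frequency, we get
$$
\sum_br_b^{-2}\|\nabla Z_b\|^2\le2G^{-2}\|Z_\infty\|^2 .
$$
Apply \eqref{eq:block} to each pair $(Z_b,v^{(b)})$, sum over $b$, and restore the removed part. The result is
$$
\liminf_{n\to\infty}\int\Phi(z+v^n)-\int\Phi(z)\ge-C\Big(\delta+\frac{C_\delta}G+G^{-1/2}+P^{-1/2}+\theta G^P\Big).
$$
Let $\theta\to0$, $P\to\infty$, $G\to\infty$ and $\delta\to0$, in this order.
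\end{proof}

\subsection{Compactness and the global estimate}
\begin{lemma}[local compactness]\label{lem:compact}
Let $U\subset\R^3$ be an open cube. Suppose that $u_n\rightharpoonup u$ in $H^2(U)$ and $\dist(D^2u_n,K)\to0$ in $L^2(U)$. Then $D^2u$ is constant, and $D^2u_n\to D^2u$ in $L^2_{\rm loc}(U)$.
\end{lemma}
\begin{proof}
Let $\mathsf z(M)$ be the coordinate vector of the orthogonal projection of $M$ onto $\mathbb L$. Put $z^n=\mathsf z(D^2u_n)$ and $z=\mathsf z(D^2u)$. Since $K\subset\mathbb L$, we have $D^2u\in\mathbb L$.

Fix $\eta\in C_c^\infty(U)$, and set $w^n=\eta(u_n-u)$ and $v^n=\mathsf z(D^2w^n)$. By Rellich's theorem,
$$
w^n\to0,\qquad\dist(D^2w^n,\mathbb L)\to0,\qquad\eta z^n-(\eta z+v^n)\to0\qquad\text{in }L^2 .
$$
A matrix $\omega\otimes\omega$ lies in $\mathbb L$ only if $\omega$ is parallel to some $a_l$, and $\mathsf z_j(E_l)=0$ for $l\ne j$. By compactness of the sphere, for every $\epsilon>0$,
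$$
|\mathsf z_j(\omega\otimes\omega)|\le\epsilon|\omega|^2+C_{\epsilon,\theta}\dist(\omega\otimes\omega,\mathbb L)\qquad\text{for }\omega\notin\Gamma_j(\theta).
$$
Plancherel's theorem now shows that $v^n$ satisfies the hypothesis of Lemma~\ref{lem:lsc} (semicontinuity). Hence every integrand $\Phi$ with the Jensen property satisfies
\begin{equation}\label{eq:weighted}
\int\eta^2\Phi(z)\le\liminf_{n\to\infty}\int\eta^2\Phi(z^n).
\end{equation}

First take $\Phi=\pm\pi_i$. Since $\pi(z^n)\to0$ in $L^1$ and $\eta$ is arbitrary, $\pi(z)=0$ almost everywhere. So $z$ takes values in the eight lines of Lemma~\ref{lem:pi}(a).

Next take $\Phi$ from Lemma~\ref{lem:Phi} (separating integrand). Then $\Phi(z^n)+|z^n|^2\to0$ in $L^1$, and \eqref{eq:weighted} gives
$$
\int\eta^2\Phi(z)\le-\limsup_{n\to\infty}\int\eta^2|z^n|^2\le-\int\eta^2|z|^2 .
$$
But $\Phi(z)=-|z|^2$ on the lines $\R m_\alpha$, and $\Phi(z)=3|z|^2$ on the axes. So equality holds throughout. It follows that $z\in\bigcup_\alpha\R m_\alpha$ almost everywhere and that $\eta z^n\to\eta z$ strongly. This proves the convergence.

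Finally, write $u_{ij}=\partial_i\partial_ju$. We have $u_{11}=u_{22}=u_{33}$ and $4z_4=u_{11}+u_{12}+u_{13}+u_{23}$. Thus, in distributions,
$$
4(\partial_1-\partial_2)z_4=(\partial_1+\partial_3)(u_{11}-u_{22})=0 .
$$
By permutations and reflections of the coordinates, each $z_j$ depends only on $a_j\cdot x$. On $\bigcup_\alpha\R m_\alpha$, any two components determine the vector, because the $2\times2$ minors of $m$ are nonzero. Hence $z_3$ is both a function of $a_3\cdot x$ and a function of $(a_1\cdot x,a_2\cdot x)$. It is therefore constant, and so are the other components.
\end{proof}

We pass to the boundary by the covering argument of Friesecke, James and M\"uller \cite{FJM}.

\begin{proof}[Proof of Lemma~\ref{lem:rigid} (rigidity estimate)]
For each $\delta>0$ there is $C_\delta$ with the following property. On every cube $Q$ whose concentric double $2Q$ lies in $\Omega$, the mean $M_Q$ of $D^2u$ satisfies
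\begin{equation}\label{eq:interior}
\|D^2u-M_Q\|_{L^2(Q)}\le\delta\|D^2u\|_{L^2(2Q)}+C_\delta\|\dist(D^2u,K)\|_{L^2(2Q)} .
\end{equation}
Indeed, a sequence of counterexamples could be rescaled to a fixed cube, normalized, and corrected by affine functions. It would then contradict Lemma~\ref{lem:compact} (local compactness).

Let $\varrho(x)=\dist(x,\partial\Omega)$. Take a Whitney cover of $\Omega$ by cubes whose doubles lie in $\Omega$ and have bounded overlap. Let $\eta_Q$ be a subordinate partition of unity with $\varrho|\nabla\eta_Q|\lesssim1$. For $H=\sum_Q\eta_QM_Q$ we have $\nabla H=\sum_Q(M_Q-D^2u)\otimes\nabla\eta_Q$, and therefore
$$
\|D^2u-H\|^2+\|\varrho\nabla H\|^2\lesssim\sum_Q\|D^2u-M_Q\|_{L^2(Q)}^2 .
$$
On bounded Lipschitz domains, $\inf_M\|H-M\|\lesssim\|\varrho\nabla H\|$, where the infimum is over constants \cite{BoS}. With \eqref{eq:interior}, this yields
\begin{equation}\label{eq:global}
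\inf_M\|D^2u-M\|\le C\delta\|D^2u\|+CC_\delta\|\dist(D^2u,K)\| ,
\end{equation}
where $C$ is independent of $\delta$.

If the lemma failed, there would be $u_n\in V$ with $\|D^2u_n\|=1$ and $\dist(D^2u_n,K)\to0$ in $L^2$. By \eqref{eq:global}, a subsequence of $D^2u_n$ converges in $L^2(\Omega)$ to a nonzero constant in $K$, say $tB_\alpha$. The corresponding limit $u\in V$ satisfies $(I-B_\alpha):D^2u=0$. Since $I-B_\alpha$ is SPD, testing with $u$ gives $u=0$. This contradiction completes the proof.
\end{proof}

\end{document}
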